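# Validity of the Local and Model-free Bootstrap in Nonparametric Regression without Smoothness in the Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Politis [20] studied the Local bootstrap and the Model-free bootstrap for a smooth joint distribution with several finite moments. We show that a finite second moment of the response suffices. With a compactly supported, radially non-increasing kernel and the usual bandwidth conditions, the Local bootstrap consistently estimates the law of the centered Nadaraya-Watson estimator at almost every point of positive conditional variance, for every design distribution on $\mathbb R^d$. So does the Model-free bootstrap when the conditional distributions have no atoms. For bounded responses with bounded conditional densities, a regular design and Hölder smoothness $\beta\le2$, both methods estimate the laws of all centered linear statistics at once (away from the boundary if $\beta>1$) at the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$. For the predictive variant, with a design density, atomless conditional distributions and compactly supported kernels, $r$ moments of the regressor and $p\ge2$ moments of the response guarantee consistency exactly when $p\ge2+2d/r$. The earlier consistency claim for that variant therefore needs an additional assumption.

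**Keywords and phrases:** Local Bootstrap, Model-free Bootstrap, Universal Consistency, Minimax Rate, Predictive Residuals.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$. We seek confidence intervals for $m(x)=E(Y|X=x)$ based on a linear smoother, such as the Nadaraya-Watson (N-W) estimator
$$\hat m_h(x)=\frac{\sum_iY_iK((X_i-x)/h)}{\sum_iK((X_i-x)/h)}.\tag{1.1}$$
Resampling residuals presupposes an equation $Y_i=m(X_i)+\sigma(X_i)\epsilon_i$ with i.i.d. errors. Two methods dispense with it. The Local bootstrap of Shi [18] redraws each response from the responses observed nearby. The Model-free bootstrap of Politis [15, 16] transforms the responses to nearly uniform variables, resamples these, and transforms back.

The closest earlier result is Theorem 5.4 of Wang and Politis [20]. It is a pointwise bootstrap central limit theorem for (1.1) with $d=1$, and it has no rate. It assumes two derivatives of the design density, of $m$ and of the conditional density, and conditional moments beyond the second. Paparoditis and Politis [14] treated a local bootstrap for dependent data. Later work on the Model-free bootstrap covers prediction intervals [21] and time series [22]. Chang et al. [5] obtain coverage for a related generative bootstrap under a high-level consistency assumption. Coverage expansions for a single studentized kernel statistic in smooth models are given in [12, 3].

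Estimation itself needs no smoothness, as Stone [19] and Devroye [7] showed. Dombry, Modeste and Pic [9] extended Stone's theorem to conditional distributions in Wasserstein distance, averaged over the design. Two obstacles separate such results from bootstrap validity at a point. The bootstrap statistic involves a local average of local averages, which the ordinary differentiation theorem does not control. The Model-free bootstrap also uses transformed responses from the whole design, so poor estimation far from $x$ can corrupt the bootstrap tails at $x$.

Our results are as follows.

(i) **Validity without smoothness.** If $EY^2<\infty$, the Local bootstrap is consistent at almost every point with $\sigma(x)>0$. So is the Model-free bootstrap, if the conditional distributions are continuous. The design is arbitrary for compactly supported, radially non-increasing kernels. For designs with a density we also cover kernels such as the Gaussian, and statistics with non-normal limits.

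(ii) **Optimal accuracy with smoothness.** On Hölder classes with bounded responses, bounded conditional densities and a regular design, the error over all linear statistics (interior ones if $\beta>1$) has the minimax order. We also obtain a bound for simultaneous intervals.

(iii) **A threshold for predictive residuals.** For compactly supported kernels, a design density and continuous conditional distributions, we find the exact moment condition that guarantees consistency of the leave-one-out variant.

All consistency statements concern centered statistics. As in [20], covering $m(x)$ itself also requires negligible bias.

Section 2 gives the assumptions. Sections 3 and 4 define the methods and state the preliminary results. Section 5 contains the main theorems, and Section 6 comments on tuning. Proofs are in the Appendix.

## 2. Assumptions and problem set up

Let $\mu$ be the law of $X$ and $\mathcal X=(X_1,\ldots,X_n)$. Let $D_z$ be the conditional distribution function (CDF) of $Y$ given $X=z$, with mean $m(z)$ and variance $\sigma^2(z)$. Closed Euclidean balls are written $B(x,r)$. For CDFs $F,F'$ put
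$$d_K(F,F')=\sup_y|F(y)-F'(y)|,\qquad W^2(F,F')=\int_0^1\{F^{-1}(u)-F'^{-1}(u)\}^2du.$$
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. An *envelope* is a bounded, non-increasing, left-continuous function $H\ge0$ on $[0,\infty)$ with $\int_{\mathbb R^d}H(|u|)du<\infty$.

Resampling uses the kernel $K$ with a bandwidth $b$, and a CDF $\Lambda$ with a bandwidth $h_0$. In [20], $b=h$. All bandwidths are deterministic.

**Assumption A (in force throughout):**

(i) $EY^2<\infty$. We fix a version of $D_z$ with finite variance for every $z$.

(ii) $c_0\mathbf 1\{|u|\le\rho\}\le K(u)\le H(|u|)$ for some $c_0,\rho>0$ and an envelope $H$.

(iii) $\Lambda$ is continuous, has finite variance, and $0<\Lambda(0)<1$.

(iv) $b\to0$, $nb^d\to\infty$ and $h_0\to0$.

**Assumption B for the response:** $D_z(\cdot)$ is continuous for $\mu$-almost every $z$.

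**Assumption C for the kernels:**

(i) $K(u)=H(|u|)$, and $K$ vanishes outside $B(0,R)$.

(ii) The distribution $\Lambda$ has bounded support.

Consider a linear estimator $\hat\theta=\sum_i\ell_iY_i$ whose weights depend only on $\mathcal X$, and let $a=\ell/|\ell|$ be its unit weight vector. If the denominator of (1.1) vanishes, take any unit vector. Given bootstrap responses $Y_i^*$ at the original regressors, define
$$S_a=\sum_ia_i\{Y_i-m(X_i)\},\qquad S_a^*=\sum_ia_i(Y_i^*-E^*Y_i^*).$$
Let $\mathcal L_a$ be the CDF of $S_a$ given $\mathcal X$, and $\mathcal L_a^*$ the CDF of $S_a^*$ given the data. The bootstrap error is
$$\Delta_n(a)=d_K(\mathcal L_a^*,\mathcal L_a).$$
With $t^*=(\mathcal L_a^*)^{-1}$, the bootstrap interval is
$$\big[\hat\theta-|\ell|\,t^*(1-\alpha/2),\ \hat\theta-|\ell|\,t^*(\alpha/2)\big].\tag{2.1}$$

Put $g_x(z)=W^2(D_z,D_x)$. We work in two settings.

**Setting I (arbitrary design).** Assumption C(i) holds, and $a$ is the N-W weight vector at $x$ with $h\asymp b$. The point $x$ lies outside a $\mu$-null set that depends only on the law of $(X,Y)$.

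**Setting II (regular point).** The point $x$ is *regular*, meaning that
$$cr^d\le\mu(B(x,r))\le Cr^d\quad(0<r\le1),\qquad\lim_{r\to0}r^{-d}\int_{B(x,r)}g_x\,d\mu=0.$$
The weights are *local*: for some $h\to0$, an envelope $H_1$ and $Z_n=O_P(1)$, with probability tending to one,
$$a_i^2\le Z_n(nh^d)^{-1}H_1(|X_i-x|/h)\quad\text{for all }i.$$
No relation between $h$ and $b$ is required.

**Remark 2.1.**

a. If $\mu$ has a density, then $\mu$-almost every point is regular, by Lemma 3.1 and Lebesgue's theorem. A given $x$ is regular if the density is continuous and positive there, and $m$, $\sigma^2$ and $z\mapsto D_z(y)$ are continuous there. This includes the situation of [20].

b. At a regular point, N-W weights with $h\to0$ and $nh^d\to\infty$ are local, with $H_1=H^2$. So are $k$-nearest-neighbor weights for any $1\le k=o(n)$. For these take $h=(k/n)^{1/d}$ and $H_1(t)=e^{-t}$, and note that the $k$th neighbor is at distance $O_P(h)$.

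c. Conditions A(ii) and A(iii) are not formally implied by those of [20]. They hold for the customary choices, including Gaussian $K$ and $\Lambda$.

## 3. Local Bootstrap

Write $K_{ij}=K((X_j-X_i)/b)$ and $w_{ij}=K_{ij}/\sum_lK_{il}$. Define
$$\hat D_i(y)=\sum_jw_{ij}\mathbf 1\{Y_j\le y\},\qquad\tilde D_i(y)=\sum_jw_{ij}\Lambda\Big(\frac{y-Y_j}{h_0}\Big).$$
The Local bootstrap (LB) draws the $Y_i^*$ independently from the $\hat D_i$. Below, $F_i$ denotes either $\hat D_i$ or $\tilde D_i$, with the same choice for all $i$.

The first lemma is a differentiation theorem for double averages. Write $\langle g\rangle_S=\mu(S)^{-1}\int_Sg\,d\mu$.

**Lemma 3.1.** For $\mu$-almost every $x$ and every $\Gamma\ge1$, as $r\to0$,
$$\langle g_x\rangle_{B(x,r)}\to0,\qquad\frac1{\mu(B(x,r))}\int_{B(x,r)}\sup_{r/\Gamma\le s\le\Gamma r}\langle g_x\rangle_{B(z,s)}\,\mu(dz)\to0.$$

**Lemma 3.2.** In Setting I or II,
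$$\sum_ia_i^2\Big\{g_x(X_i)+w_{ii}+\sum_jw_{ij}g_x(X_j)\Big\}\xrightarrow{P}0.$$

These lead to consistency of the resampling distributions near $x$.

**Theorem 3.3.** In Setting I or II, $\sum_ia_i^2W^2(F_i,D_x)\xrightarrow{P}0$.

## 4. Model-free Bootstrap

Draw $U_1^*,\ldots,U_n^*$ independently from a law $G_n$ on $[0,1]$, and set $Y_i^*=F_i^{-1}(U_i^*)$. Here $F_i^{-1}(0)$ and $F_i^{-1}(1)$ are the endpoints of the support. Politis [15, 16] proposed three choices of $G_n$.

**Method 1 (Model-free, MF).** $G_n$ is the empirical law of $U_i=\tilde D_i(Y_i)$.

**Method 2 (Limit Model-free, LMF).** $G_n$ is uniform. With $F_i=\hat D_i$ this is LB, as observed in [20].

**Method 3 (Predictive Model-free, PMF).** $G_n$ is the empirical law of
$$U_i=\frac{\sum_{j\ne i}K_{ij}\Lambda((Y_i-Y_j)/h_0)}{\sum_{j\ne i}K_{ij}}.$$
If the denominator vanishes, $U_i$ may be given any value in $[0,1]$.

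Let $F_i^*$ be the bootstrap CDF of $Y_i^*$, and put $\gamma_n=\sup_{0\le t\le1}|G_n[0,t]-t|$. Tile $\mathbb R^d$ by a grid of cubes of diameter $\rho b$, and let $n\pi_n$ be the number of cubes containing a regressor.

The next inequality is deterministic. It shows that MF cannot produce too many extreme values of $U_i$, however poor the estimated CDFs are.

**Lemma 4.1.** There is a constant $C=C(d,K,\Lambda)$ such that, for every data set, all $b,h_0>0$ and all $t\in[0,1]$,
$$G_n[0,t]+G_n[1-t,1]\le\begin{cases}Ct&\text{for MF},\\ Ct+2\pi_n&\text{for PMF}.\end{cases}$$

**Lemma 4.2.** Under Assumption B, $\gamma_n\xrightarrow{P}0$ for MF and PMF.

**Theorem 4.3.** Use LB or LMF, or use MF under Assumption B. In Setting I or II,
$$\sum_ia_i^2W^2(F_i^*,D_x)\xrightarrow{P}0.$$

## 5. Main Results

**Theorem 5.1.** Under Assumption A, use LB or LMF, or use MF with Assumption B added. Let $\sigma(x)>0$. Then
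$$\Delta_n(a)\xrightarrow{P}0$$
in each of the following cases:

(i) Setting I;

(ii) Setting II, provided that $\max_i|a_i|\xrightarrow{P}0$ or that $D_x$ is continuous.

If $\max_i|a_i|\xrightarrow{P}0$, as always happens in case (i), both $\mathcal L_a$ and $\mathcal L_a^*$ converge in probability to $N(0,\sigma^2(x))$.

**Corollary 5.2.** Under the conditions of Theorem 5.1, the probability given $\mathcal X$ that (2.1) covers $\bar\theta=\sum_i\ell_im(X_i)$ tends to $1-\alpha$ in probability. The same holds for $m(x)$ if $\bar\theta-m(x)=o_P(|\ell|)$.

Suppose $X$ has a density $f$, continuous and positive at $x$, and $\int K=1$. The N-W weights then satisfy $nh^d|\ell|^2\xrightarrow{P}\int K^2/f(x)$, so Theorem 5.1(ii) gives the limit in [20, Theorem 5.4] for LB, LMF and MF.

**Remark 5.3.** Neither distributional assumption can be dropped.

a. If $X$ is constant, LB is Efron's bootstrap for a mean. This fails for stable laws of index in $(1,2)$ [1]. Thus A(i) cannot be replaced by a moment of lower order.

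b. Let $X$ be uniform on $\{0,1\}$. Let $Y=0$ when $X=0$, and let $Y$ be uniform on $[-1,1]$ when $X=1$. Take $K$ compactly supported and $\Lambda$ symmetric. For large $n$, MF gives $U_i=1/2$ whenever $X_i=0$, while the other $U_i$ are asymptotically uniform. At $x=1$ the bootstrap limit is $N(0,1/6)$ and the true limit is $N(0,1/3)$. So Assumption B matters even far from $x$.

To obtain a rate, we need an inequality that loses nothing as the number of summands grows. Gordienko [10] proved one of this type for unweighted i.i.d. sums, in terms of the total variation and Zolotarev distances. The version below allows arbitrary weights, unequal laws and discrete approximations.

**Lemma 5.4.** Let $(\epsilon_i)$ and $(\epsilon_i')$ be two sequences of independent centered variables bounded by $M$. Suppose each $\epsilon_i$ has a density bounded by $L$, and $d_K(\epsilon_i,\epsilon_i')\le\delta$. Then, for all $n$ and $a\in\mathbb R^n$,
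$$d_K\Big(\sum_ia_i\epsilon_i,\sum_ia_i\epsilon_i'\Big)\le C(L,M)\,\delta.$$

For $0<\beta\le2$ and $L\ge1$, let $\mathcal P(\beta,L)$ consist of the laws with the following properties.

- $|Y|\le1$, and every $D_z$ has a density bounded by $L$.
- $X$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$.
- If $\beta\le1$, then $z\mapsto D_z(y)$ is $\beta$-Hölder with constant $L$ for every $y$.
- If $\beta>1$, then $|\nabla_zD_z(y)|\le L$, and both $f$ and $z\mapsto\nabla_zD_z(y)$ are $(\beta-1)$-Hölder with constant $L$.

Call $i$ *inner* if $\beta\le1$ or $B(X_i,Rb)\subset[0,1]^d$. Let $\mathcal A_n$ be the set of all unit vectors supported on the inner indices.

**Theorem 5.5.** Under Assumptions A and C, take
$$b=(\log n/n)^{1/(2\beta+d)},\qquad\delta_n=b^\beta,\qquad h_0\le\delta_n.$$
Use any of LB, LMF, MF and PMF. The following hold for large $n$, with constants uniform over $\mathcal P(\beta,L)$.

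(i) With probability at least $1-C/n$,
$$\sup_{a\in\mathcal A_n}\Delta_n(a)\le C\delta_n.$$
For weights in $\mathcal A_n$, (2.1) covers $\bar\theta$ with probability $1-\alpha+O(\delta_n)$.

(ii) On the same event, let $a^{(1)},\ldots,a^{(q)}\in\mathcal A_n$ have entries bounded in absolute value by $\eta$. The conditional probabilities that $(S_{a^{(k)}})_{k\le q}$ and $(S^*_{a^{(k)}})_{k\le q}$ assign to any rectangle differ by at most
$$C\{(\eta^2\log^5(qn))^{1/4}+\delta_n^{1/2}\log(qn)\}.$$

(iii) Let $a(x)$ be the N-W weight vector at $x$ with bandwidth $b$. For any estimators $\hat{\mathcal L}_x$,
$$\sup_{P\in\mathcal P(\beta,L)}P\Big\{\sup_{x\in[1/4,3/4]^d}d_K(\hat{\mathcal L}_x,\mathcal L_{a(x)})\ge c\delta_n\Big\}\ge\frac12.$$

Thus the uniform bound on $\Delta_n$ has the minimax order, including the logarithm. Part (ii) justifies simultaneous intervals for the conditional means of polynomially many smoothers, provided $\eta^2\log^5n\to0$.

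With unbounded data PMF behaves differently from MF, because of the term $\pi_n$ in Lemma 4.1.

**Theorem 5.6.** Under Assumptions A, B and C, use PMF and the N-W weights with $h=b$. Let $r>0$ and $p\ge2$.

(i) Suppose $X$ has a density, $E|X|^r+E|Y|^p<\infty$ and $p\ge2+2d/r$. Then $\Delta_n(a)\xrightarrow{P}0$ at $\mu$-almost every $x$. If $X$ is bounded, $p=2$ suffices.

(ii) If $p<2+2d/r$, there are independent Student-distributed $X$ and $Y$ with $E|X|^r+E|Y|^p<\infty$ such that
$$\Delta_n(a)\ge\tfrac12-o_P(1)$$
at every $x$, for all bandwidths satisfying A(iv).

**Remark 5.7.** For $d=1$, the proof of (ii) applies to $X\sim t_{1/3}$ and $Y\sim t_7$. With the triweight kernel and $\Lambda$ uniform on $[-1,1]$, this example meets the assumptions of [20, Theorem 5.4]. That theorem is asserted for PMF as well (see Remark 4.11 and Section 5 there), and for PMF it does not hold as stated. The failure does not depend on the values assigned to undefined $U_i$.

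## 6. Selection of Parameters

### 6.1. Selection of Transform Function

Every result holds for both back-transforms, $\hat D_i^{-1}$ and $\tilde D_i^{-1}$. The choice of $G_n$ matters more. LB and LMF tolerate atoms, MF requires continuous conditional distributions, and PMF is also sensitive to sparse regions of the design.

Our bootstrap root is centered at $E^*\hat\theta^*$. Centering at $\hat\theta$ introduces a further random term and is not covered. Cavaliere et al. [4] analyze such a term for local polynomial bootstraps.

### 6.2. Selection of Bandwidth

Theorem 5.5 suggests undersmoothing $h$ while keeping $b$ at its optimal order. The error $\delta_n$ is then smaller than the Berry-Esseen order $(nh^d)^{-1/2}$ whenever $nh^d\delta_n^2\to0$, without any studentization. For $d=1$ and $\beta=2$ this means $h=o(n^{-1/5}(\log n)^{-4/5})$, which is the undersmoothing condition of [20] up to a logarithm.

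The optimality concerns estimation of sampling distributions. We do not claim that $\delta_n$ is the best coverage error for a single interval. Data-driven bandwidths are not treated, nor are singular designs combined with kernels of unbounded support.

## 7. Appendix: Proof

We may write $Y_j=D_{X_j}^{-1}(V_j)$, with $V_j$ i.i.d. uniform and independent of $\mathcal X$. Under Assumption B, $V_j=D_{X_j}(Y_j)$ almost surely.

Covering a ball $B$ of radius $r$ by cubes of diameter $s$ gives
$$\int_B\frac{\mu(dz)}{\mu(B(z,s))}\le C(1+r/s)^d,\tag{7.1}$$
since each cube contributes at most one. Such covering arguments are standard in kernel regression [7, 8].

Put $\tau_M(F)=\int(|y|-M)_+^2dF(y)$. Truncating quantile functions at $\pm M$ gives
$$W^2(F,F')\le6M\int_{-M}^M|F-F'|\,dy+3\tau_M(F)+3\tau_M(F').\tag{7.2}$$

**Proof of Lemma 3.1.**

We use Morse's covering theorem ([13]; see [11, Chapter I]). Let $E\subset\mathbb R^d$ be bounded. For each $x\in E$ let $B(x,r_x)\subset S_x\subset B(x,\lambda r_x)$, where $0<r_x\le1$ and $S_x$ is star-shaped with respect to every point of $B(x,r_x)$. Then countably many $S_x$ cover $E$ with overlap at most $C(d,\lambda)$.

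It suffices to treat integer $\Gamma$. Let $\mathcal S(x,r)$ be the family of sets
$$S=B(x,r)\cup B(z,s),\qquad|z-x|\le r,\quad r/\Gamma\le s\le\Gamma r.$$
We claim that $S$ is star-shaped with respect to each $v\in B(x,r/(2\Gamma))$.

Normalize $x=0$ and $r=1$, so that $|v|\le s/2$. Suppose the segment from $v$ to some $y\in S$ leaves $S$. By convexity it cannot return to $B(0,1)$. It therefore enters $B(z,s)$ at a point $u$ with
$$|u|>1,\qquad|u-z|=s,\qquad(u-v)\cdot(u-z)\le0.$$
But
$$2u\cdot(u-z)=|u|^2+s^2-|z|^2>s^2\ge2v\cdot(u-z),$$
a contradiction. Also $S\subset B(x,(1+\Gamma)r)$, so Morse's theorem applies to these sets.

For $g\in L^1(\mu)$, it follows that the set where $\sup_{r\le1}\sup_{S\in\mathcal S(x,r)}\langle|g|\rangle_S>t$ has outer measure at most $C\|g\|_1/t$. Continuous functions are dense in $L^1(\mu)$. Hence, as $r\to0$,
$$\sup_{S\in\mathcal S(x,r)}|\langle g\rangle_S-g(x)|\to0\quad\text{for }\mu\text{-almost every }x.$$

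Apply this to $g(z)=W^2(D_z,F)$, for $F$ in a countable $W$-dense set of CDFs with finite variance. Since $g_x(z)\le2W^2(D_z,F)+2W^2(D_x,F)$, we obtain, almost everywhere,
$$\eta(r):=\sup_{S\in\mathcal S(x,r)}\langle g_x\rangle_S\to0.$$
The first assertion follows because $B(x,r)\in\mathcal S(x,r)$. For $z$ and $s$ as above,
$$\langle g_x\rangle_{B(z,s)}\le\eta(r)\Big\{1+\frac{\mu(B(x,r))}{\mu(B(z,r/\Gamma))}\Big\}.$$
By (7.1), the average of the right side over $B(x,r)$ is at most $C(1+\Gamma)^d\eta(r)$. $\square$

**Proof of Lemma 3.2.**

Write $g=g_x$. On the support of $\mu$ define
$$\kappa(z)=\int K\Big(\frac{y-z}b\Big)\mu(dy),\qquad Ag(z)=\frac1{\kappa(z)}\int K\Big(\frac{y-z}b\Big)g(y)\mu(dy).$$
If $\xi_1,\ldots,\xi_k$ are i.i.d. in $[0,H(0)]$, then, with $0/0=0$,
$$E\xi_k\cdot E\Big(H(0)+\sum_{l<k}\xi_l\Big)^{-1}\le E\frac{\xi_k}{\sum_{l\le k}\xi_l}\le\frac1k.$$
Since $K_{ii}\ge c_0$, this gives
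$$E(w_{ii}|X_i=z)\le\frac C{n\kappa(z)},\qquad E\Big(\sum_{j\ne i}w_{ij}g(X_j)\Big|X_i=z\Big)\le C\,Ag(z).$$
For the second bound, first delete $K_{ij}$ from the denominator of $w_{ij}$.

By Markov's inequality, it is enough to find nonrandom $\psi_n\ge0$ such that $a_i^2\le O_P(1)\psi_n(X_i)/n$ for all $i$ with probability tending to one, and
$$\int\psi_n\{g+Ag+(n\kappa)^{-1}\}\,d\mu\to0.\tag{7.3}$$

*Setting I.* For $\mu$-almost every $x$ we have $\liminf_{r\to0}r^{-d}\mu(B(x,r))>0$; see [7]. Take such an $x$ at which Lemma 3.1 also holds. Let $\psi_n$ be $K^2((\cdot-x)/h)$ divided by its $\mu$-integral.

Since $nh^d\to\infty$, Chebyshev's inequality shows that $\sum_lK^2((X_l-x)/h)$ is asymptotic in probability to its mean, which diverges. This gives the bound on $a_i^2$, and also $\max_i|a_i|\xrightarrow{P}0$.

Replacing $H$ by $\min(H,H(\rho))$ changes $K$ by bounded factors. The new kernel and its square are mixtures of indicators of balls with radii in $[\rho,R]$. Consequently, for $\phi\ge0$,
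$$Ag(z)\le C\sup_{\rho b\le s\le Rb}\langle g\rangle_{B(z,s)},\qquad\int\psi_n\phi\,d\mu\le C\sup_{\rho h\le r\le Rh}\langle\phi\rangle_{B(x,r)}.$$
As $h\asymp b$, Lemma 3.1 handles the first two terms of (7.3). The third is $O(1/(nh^d))$, by (7.1) and $\kappa(z)\ge c_0\mu(B(z,\rho b))$.

*Setting II.* Put $\nu_k=H(k-1)-H(k)$ for $k\ge1$. Then $H(t)\le\sum_k\nu_k\mathbf 1\{t\le k\}$ and $\sum_kk^d\nu_k<\infty$. Define $\nu_l'$ in the same way from $H_1$, and take
$$\psi_n=h^{-d}\sum_l\nu_l'\mathbf 1_{B(x,lh)}.$$
For small $b$ and all $y$, $r>0$ and $k\ge1$,
$$\int_{B(x,r)\cap B(y,kb)}\kappa^{-1}d\mu\le C\min(r/b,k)^d.\tag{7.4}$$
If $r\ge\rho b/2$, this follows from (7.1). Otherwise, use $\mu(B(x,r))\le Cr^d$ and the bound $\kappa\ge c_0\mu(B(x,\rho b/2))\ge cb^d$ on $B(x,r)$.

The left side of (7.4) vanishes unless $y\in B(x,r+kb)$, and $\min(r/b,k)(r+kb)\le2rk$. With $\omega(r)=r^{-d}\int_{B(x,r)}g\,d\mu$, Fubini's theorem therefore gives
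$$\int\psi_nAg\,d\mu\le C\sum_{k,l}\nu_k\nu_l'k^dl^d\,\omega(lh+kb),\qquad\int\psi_ng\,d\mu=\sum_l\nu_l'l^d\omega(lh).$$
The function $\omega$ is bounded and tends to zero at the origin, so both sums tend to zero. Finally, (7.4) with $y=x$ and $k$ large bounds the third term of (7.3) by $C/(nb^d)$. $\square$

**Proof of Theorem 3.3.**

Let $D$ be a CDF with finite variance that depends only on $\mathcal X$. Let $D_i^\circ$ be the CDF placing mass $w_{ij}$ at $D^{-1}(V_j)$. Matching atoms gives
$$E\{W^2(\hat D_i,D_i^\circ)|\mathcal X\}\le\sum_jw_{ij}W^2(D_{X_j},D).$$
Given $\mathcal X$, the variable $D_i^\circ(y)$ has mean $D(y)$ and variance at most $\sum_jw_{ij}^2\le Cw_{ii}$. By (7.2),
$$E\{W^2(\hat D_i,D)|\mathcal X\}\le2\sum_jw_{ij}W^2(D_{X_j},D)+CM^2w_{ii}^{1/2}+12\tau_M(D).\tag{7.5}$$
Take $D=D_x$, multiply by $a_i^2$ and sum. By Lemma 3.2 and Jensen's inequality, the result is at most $o_P(1)+12\tau_M(D_x)$. Let $M\to\infty$ and apply the conditional Markov inequality. The smoothed case follows from $W(\tilde D_i,\hat D_i)\le Ch_0$. $\square$

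**Proof of Lemma 4.1.**

Index the cubes as $I_v$, $v\in\mathbb Z^d$, and let $n_v$ be the number of regressors in $I_v$. Put $k_v=H(\rho(|v|/\sqrt d-1)_+)$, so that $\sum_vk_v<\infty$. If $X_i\in I_v$ and $X_j\in I_{v'}$, then $K_{ij}\le k_{v-v'}$, and $K_{ij}\ge c_0$ when $v=v'$. Thus, for $X_i\in I_v$,
$$\sum_jK_{ij}\le s_v:=\sum_{v'}k_{v-v'}n_{v'},\qquad\text{and}\qquad\sum_vs_v=n\sum_vk_v.$$
Let $r_i=\#\{j:X_j\in I_v,\ Y_j\le Y_i\}$. For any $u\ge0$, at most $u$ indices in the cube have $r_i\le u$.

For MF we have $U_i\ge c_0\Lambda(0)r_i/s_v$. So at most $Cts_v$ indices in $I_v$ have $U_i\le t$. Summing over $v$ gives $G_n[0,t]\le Ct$.

For PMF the same lower bound holds with $r_i-1$ in place of $r_i$. This includes the case of a vanishing denominator, where $r_i=1$. The count increases by at most one per occupied cube.

For the upper tail, use $1-U_i$, $1-\Lambda(0)$ and the reversed ranks. $\square$

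**Proof of Lemma 4.2.**

For every $T>0$,
$$E\pi_n\le C(1+T/b)^d/n+P(|X|>T),\tag{7.6}$$
so $E\pi_n\to0$. Since $w_{ii}\le C/n_v$ for $X_i\in I_v$, we have $n^{-1}\sum_iw_{ii}\le C\pi_n$.

We next show that $W(\tilde D_1,D_{X_1})\xrightarrow{P}0$, following Stone's argument [19, 9]. For $X_j\in I_{v'}$,
$$\sum_{i:X_i\in I_v}w_{ij}\le k_{v-v'}/c_0.$$
Hence $\sum_iw_{ij}\le C$. Also, for fixed $\eta>0$, the sum $\sum_iw_{ij}\mathbf 1\{|X_i-X_j|>\eta\}$ tends to zero uniformly in $j$ and in the data.

The map $\Theta(z)=D_z^{-1}$ belongs to $L^2(\mu;L^2(0,1))$. For any continuous, compactly supported $\Theta'$ in this space, the preceding bounds give
$$\frac1nE\sum_{i,j}w_{ij}\|\Theta(X_i)-\Theta(X_j)\|^2\le C\int\|\Theta-\Theta'\|^2d\mu+o(1).$$
Such $\Theta'$ are dense, so by exchangeability $E\sum_jw_{1j}W^2(D_{X_j},D_{X_1})\to0$. Now take expectations in (7.5) with $i=1$ and $D=D_{X_1}$. Let $n\to\infty$ and then $M\to\infty$, noting that $E\tau_M(D_{X_1})=E(|Y|-M)_+^2$. Together with $h_0\to0$, this proves the claim.

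The CDF $D_{X_1}$ is continuous and does not depend on $n$. Pólya's theorem, applied along almost surely convergent subsequences, gives $d_K(\tilde D_1,D_{X_1})\xrightarrow{P}0$. Thus $n^{-1}\sum_iE|U_i-V_i|\to0$ for MF. The same holds for PMF, whose $U_i$ differs from that of MF by at most $w_{ii}$. Finally,
$$\gamma_n\le\sup_t\Big|\frac1n\sum_i\mathbf 1\{V_i\le t\}-t\Big|+\eta+\frac1{n\eta}\sum_i|U_i-V_i|$$
for every $\eta>0$, and the Glivenko-Cantelli theorem completes the proof. $\square$

**Proof of Theorem 4.3.**

For LB and LMF, $F_i^*=F_i$ and Theorem 3.3 applies. For every method,
$$F_i^*(y)\le G_n[0,F_i(y)],\qquad1-F_i^*(y)\le G_n[F_i(y),1].\tag{7.7}$$
In particular, $d_K(F_i^*,F_i)\le\gamma_n$.

For MF, Lemma 4.1 and (7.7) bound each tail of $F_i^*$ by $C$ times the corresponding tail of $F_i$. Integrating gives $\tau_M(F_i^*)\le C\tau_M(F_i)$. Also $\tau_M(F_i)\le2\tau_M(D_x)+2W^2(F_i,D_x)$, because $(|y|-M)_+$ is 1-Lipschitz. By (7.2),
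$$W^2(F_i^*,F_i)\le12M^2\gamma_n+C\tau_M(D_x)+CW^2(F_i,D_x).\tag{7.8}$$
Sum with weights $a_i^2$, apply Theorem 3.3 and Lemma 4.2, and let $M\to\infty$. $\square$

**Proof of Theorem 5.1 and Corollary 5.2.**

Let $\mathcal L_a^\circ$ be the CDF, for fixed $a$, of $\sum_ia_i(Y_i^\circ-m(x))$, where the $Y_i^\circ$ are i.i.d. from $D_x$. Couple the summands separately and add variances, as in Bickel and Freedman [2]. This gives
$$W^2(\mathcal L_a^*,\mathcal L_a^\circ)\le\sum_ia_i^2W^2(F_i^*,D_x),\qquad W^2(\mathcal L_a,\mathcal L_a^\circ)\le\sum_ia_i^2g_x(X_i).$$
Both tend to zero in probability, by Theorem 4.3 and Lemma 3.2.

Put $\chi_a(\eta)=\sup_t\{\mathcal L_a^\circ(t+\eta)-\mathcal L_a^\circ(t)\}$. For any CDF $F$, Chebyshev's inequality gives
$$d_K(F,\mathcal L_a^\circ)\le\eta^{-2}W^2(F,\mathcal L_a^\circ)+\chi_a(\eta).$$
Fix $\varepsilon>0$. By Lindeberg's theorem there is $s>0$ such that $\mathcal L_a^\circ$ is within $\varepsilon$ of $N(0,\sigma^2(x))$ in $d_K$ whenever $\max_i|a_i|\le s$. In that case $\chi_a(\eta)\le2\varepsilon+\eta/\sigma(x)$.

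If $\max_i|a_i|>s$ and $D_x$ is continuous, condition on all summands except the one with the largest weight. This gives $\chi_a(\eta)\le\sup_y\{D_x(y+\eta/s)-D_x(y)\}$. Letting $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$ proves the theorem.

On the event $\Delta_n(a)<\varepsilon$,
$$\mathcal L_a^{-1}(u-\varepsilon)\le t^*(u)\le\mathcal L_a^{-1}(u+\varepsilon)\qquad(\varepsilon<u<1-\varepsilon).\tag{7.9}$$
The outer terms depend only on $\mathcal X$. The bounds on $\chi_a$ show that $\mathcal L_a$ gives mass $o_P(1)$, uniformly in location, to intervals of length $o_P(1)$. Both assertions of the corollary follow. $\square$

**Proof of Lemma 5.4.**

Constants here depend only on $L$ and $M$, and we may assume $\delta$ is small. Absorb signs and discard zeros, so that $a_1\ge\cdots\ge a_n>0$. The characteristic functions $\phi_j,\phi_j'$ of $\epsilon_j,\epsilon_j'$ satisfy:

(a) $|\phi_j(t)|\le e^{-c\min(t^2,1)}$ and $\int|\phi_j|^2\le2\pi L$;

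(b) $|\phi_j(t)-\phi_j'(t)|\le C\delta\min(|t|,t^2)$;

(c) $|\phi_j'(t)|\le e^{-ct^2}$ for $|t|\le1$.

For (a), let $Z$ be the difference of two independent copies of $\epsilon_j$. It has density at most $L$ on $[-2M,2M]$. So $tZ$ lies within $\eta\min(|t|,1)$ of $2\pi\mathbb Z$ with probability at most $C\eta$. Choosing $\eta$ small gives $1-|\phi_j(t)|^2=E(1-\cos tZ)\ge c\min(t^2,1)$. The integral bound follows from Plancherel's identity.

For (b), integrate by parts, and use that the difference of the two CDFs has integral zero. Statement (c) follows from (a) and (b), after decreasing $c$.

Take the two sequences independent of each other, and put $T_i=\sum_{j\le i}a_j\epsilon_j+\sum_{j>i}a_j\epsilon_j'$. Convolution does not increase $d_K$, so $d_K(T_0,T_2)\le2\delta$. This also settles $n\le2$. For $i\ge3$, Fourier inversion gives
$$d_K(T_i,T_{i-1})\le\frac1\pi\int_0^\infty\frac{|\phi_i(a_it)-\phi_i'(a_it)|}t\prod_{j<i}|\phi_j(a_jt)|\prod_{j>i}|\phi_j'(a_jt)|\,dt.$$

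On $t>1/a_i$ we have $a_jt>1$ for all $j<i$. By (a), (b) and the Cauchy-Schwarz inequality, this range contributes at most
$$C\delta a_ie^{-c(i-3)}\int|\phi_1(a_1t)\phi_2(a_2t)|\,dt\le C\delta e^{-ci}\frac{a_i}{\sqrt{a_1a_2}}\le C\delta e^{-ci}.$$
These terms sum to at most $C\delta$.

On $t\le1/a_i$, (c) applies to all $j>i$. The two products together are then at most $Ce^{-c\Psi(t)}$, where $\Psi(t)=\sum_j\min(a_j^2t^2,1)$. Summed over $i$, this range contributes at most
$$C\delta\int_0^\infty\sum_ia_i^2t\,\mathbf 1\{a_it\le1\}e^{-c\Psi(t)}dt=\frac{C\delta}2\int_0^\infty\Psi'(t)e^{-c\Psi(t)}dt\le\frac{C\delta}{2c}.\qquad\square$$

**Proof of Theorem 5.5.**

(i) Note that $nb^d=\delta_n^{-2}\log n$. By Bernstein's inequality and a union bound, the design has the following properties with probability at least $1-C/n$:

- $\sum_jK_{ij}\ge cnb^d$ for all $i$;
- at most $Cnb$ indices are not inner;
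- if $\beta>1$, then $|\sum_jw_{ij}(X_j-X_i)|\le C\delta_n$ for all inner $i$.

For the last property, condition on $X_i$. The vectors $K_{ij}(X_j-X_i)$ are bounded by $Cb$ and have second moment at most $Cb^{d+2}$. Their mean is $O(b^{d+\beta})$, by symmetry of $K$ and the Hölder condition on $f$.

Put $e_i=C\delta_n$ for inner $i$, and $e_i=Cb$ otherwise. The second case occurs only when $\beta>1$, and then $\delta_n\le b$. The Hölder condition, with Taylor's formula if $\beta>1$, gives $d_K(\sum_jw_{ij}D_{X_j},D_{X_i})\le e_i$.

Given $\mathcal X$, apply Hoeffding's inequality to $\hat D_i(y)$ for $y\in n^{-1}\mathbb Z\cap[-1,1]$, using $\sum_jw_{ij}^2\le C/(nb^d)$. By monotonicity and the density bound, with probability at least $1-C/n$,
$$\max_id_K\Big(\hat D_i,\sum_jw_{ij}D_{X_j}\Big)\le C\delta_n.$$
Smoothing adds at most $Ch_0$ to the distance from $D_{X_i}$. Passing from MF to PMF changes $U_i$ by at most $w_{ii}\le C\delta_n$. After enlarging $C$,
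$$d_K(F_i,D_{X_i})\le e_i,\qquad|U_i-V_i|\le e_i.$$

Apply the Dvoretzky-Kiefer-Wolfowitz inequality, given $\mathcal X$, separately to the $V_i$ with inner indices and to the rest. Outside a further event of probability $C/n$,
$$\gamma_n\le C\{\delta_n+b^2+(\log n/n)^{1/2}\}\le C\delta_n.$$
By (7.7), $d_K(F_i^*,D_{X_i})\le C\delta_n$ for inner $i$.

These laws have uniformly bounded supports, so their means and variances also differ by at most $C\delta_n$. As $D_{X_i}$ is Lipschitz, the centered laws are within $C\delta_n$ in $d_K$. Lemma 5.4 now bounds $\Delta_n(a)$ for every $a\in\mathcal A_n$. The coverage statement follows from (7.9) and continuity of $\mathcal L_a$.

(ii) We use two results of Chernozhukov, Chetverikov, Kato and Koike [6]. Both are uniform over rectangles in $\mathbb R^q$ and assume coordinate variances in $[c,C]$.

- A sum of $n$ independent centered vectors, with entries bounded by $C\eta$, is within $C(\eta^2\log^5(qn))^{1/4}$ of the Gaussian law with the same covariance.
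- Two centered Gaussian laws whose covariances differ entrywise by at most $\delta$ are within $C\delta^{1/2}\log(2q)$.

The density bound gives $1/(12L^2)\le\sigma^2(X_i)\le1$. By the variance bound in (i), the covariance matrices of our two vectors differ entrywise by at most $C\delta_n\sum_i|a_i^{(k)}a_i^{(l)}|\le C\delta_n$. Apply the first result to each vector, and then the second.

(iii) Let $X$ be uniform. Choose $J\ge cb^{-d}$ points $z_k\in[1/4,3/4]^d$ at mutual distances greater than $3Rb$. Let $\varphi$ be smooth with $\mathbf 1_{B(0,R)}\le\varphi\le\mathbf 1_{B(0,2R)}$. Put $\vartheta=\varepsilon\delta_n$, and let $P_k$ have conditional density
$$\tfrac12\{1+\vartheta\,\varphi((z-z_k)/b)\cos\pi y\},\qquad|y|\le1.$$
For small fixed $\varepsilon$, each $P_k$ lies in $\mathcal P(\beta,L)$. The Kullback-Leibler divergence of $P_k^n$ from the sample law with $\vartheta=0$ is at most $Cnb^d\vartheta^2=C\varepsilon^2\log n$. Since $\log J\ge c\log n$, Fano's inequality shows that, for small $\varepsilon$, every rule for identifying $k$ has average error probability at least $3/4$.

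Under $P_k$, the conditional variance of $S_{a(z_l)}$ is $1/3-2\vartheta/\pi^2$ if $l=k$, and $1/3$ otherwise. The corresponding normal laws are at Kolmogorov distance at least $c_1\vartheta$.

With probability tending to one, all entries of all the $a(z_l)$ are at most $C(nb^d)^{-1/2}=o(\delta_n)$. By the Berry-Esseen theorem, each $\mathcal L_{a(z_l)}$ is then within $o(\delta_n)$ of its normal law.

Consider the rule that selects the $l$ maximizing $d_K(\hat{\mathcal L}_{z_l},N(0,1/3))$. For large $n$, it is correct on this event whenever all estimation errors are below $c_1\vartheta/4$. Comparison with Fano's bound proves the claim. $\square$

**Proof of Theorem 5.6.**

Write $N=nb^d$.

(i) Almost every $x$ is regular and has continuous $D_x$. Taking $T=N^{1/(r+d)}$ in (7.6) gives
$$\pi_n=O_P(N^{-r/(r+d)})=O_P(N^{-2/p}).$$
For bounded $X$ we have $\pi_n\le C/N$, which is the same bound with $p=2$.

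If $a_i\ne0$, then $F_i$ and $F_i^*$ are supported in $[-M_n,M_n]$, where
$$M_n=\max\{|Y_j|:|X_j-x|\le2Rb\}+Ch_0.$$
Put $\zeta_k(z)=E(|Y|^p\mathbf 1\{|Y|>k\}|X=z)$. Then
$$EM_n^p\le C(1+k)^p+Cn\int_{B(x,2Rb)}\zeta_k\,d\mu.$$
Let $f$ be the density of $X$. At a common Lebesgue point of the functions $f\zeta_k$, $k\in\mathbb N$, we get $\limsup EM_n^p/N\le Cf(x)\zeta_k(x)$. Letting $k\to\infty$ shows that $M_n^p=o_P(N)$ at almost every $x$. Hence $\pi_nM_n^2\xrightarrow{P}0$.

Lemma 4.1 and (7.7) give $\tau_M(F_i^*)\le C\tau_M(F_i)+C\pi_nM_n^2$ when $a_i\ne0$. So (7.8) holds with the additional term $C\pi_nM_n^2$. The proofs of Theorems 4.3 and 5.1 now apply.

(ii) Since $2/p>r/(r+d)$, we can choose $r'>r$ and $q>p'>p$ such that
$$\frac2q>\zeta:=\frac{r'}{r'+d}.$$
Let $X$ be $d$-variate Student with $r'$ degrees of freedom, so that $f(z)\asymp(1+|z|)^{-r'-d}$. Let $Y\sim t_{p'}$ be independent of $X$.

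*Step 1: $G_n$ has atoms at $0$ and $1$.* Put $T=N^{1/(r'+d)}$. The annulus $T\le|z|\le3T$ contains $J\asymp(T/b)^d=nN^{-\zeta}$ disjoint balls $B(z_k,(R+\rho)b)$. Each of these, and each $B(z_k,\rho b/2)$, has $\mu$-mass of order $1/n$.

Call a ball *good* if it contains exactly two regressors, both lie in $B(z_k,\rho b/2)$, and their responses differ by more than one. Each ball is good with probability at least $c$.

Replacing one observation by an independent copy changes the number of good balls by at most two, and does so with probability $O(J/n)$. By the Efron-Stein inequality, this number has variance $O(J)$. It is therefore at least $cJ$ with probability tending to one.

In a good ball, each of the two points is the only neighbor of the other. Since $\Lambda$ has bounded support and $h_0\to0$, their values of $U_i$ are $0$ and $1$ for large $n$. Thus, with probability tending to one,
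$$G_n\{0\}\ge cN^{-\zeta},\qquad G_n\{1\}\ge cN^{-\zeta}.$$

*Step 2: these atoms spread out the bootstrap law.* Let $\mathcal I=\{i:|X_i-x|\le\rho b/2\}$. With probability tending to one, $|\mathcal I|\ge cN$ and $a_i\ge cN^{-1/2}$ for $i\in\mathcal I$. Since $q>p'$, with probability tending to one the responses indexed by $\mathcal I$ also include values above $2N^{1/q}$ and below $-2N^{1/q}$.

We have $w_{ij}>0$ for $i,j\in\mathcal I$. So for $i\in\mathcal I$, the law $F_i^*$ gives mass at least $cN^{-\zeta}$ to each of $[N^{1/q},\infty)$ and $(-\infty,-N^{1/q}]$.

Let $Q(\xi,\lambda)=\sup_tP(t\le\xi\le t+\lambda)$. The Kolmogorov-Rogozin inequality [17] states that, for independent $\xi_i$ and $\lambda\ge\lambda_0>0$,
$$Q\Big(\sum_i\xi_i,\lambda\Big)\le\frac{C\lambda}{\lambda_0}\Big\{\sum_i\big(1-Q(\xi_i,\lambda_0)\big)\Big\}^{-1/2}.$$
Apply it under the bootstrap law, with $\xi_i=a_iY_i^*$ and $\lambda_0=cN^{1/q-1/2}$. For small $c$, we have $1-Q(\xi_i,\lambda_0)\ge cN^{-\zeta}$ when $i\in\mathcal I$. Hence, for each fixed $\lambda$,
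$$Q(S_a^*,\lambda)\le C\lambda N^{\zeta/2-1/q}\to0.$$
On the other hand, $S_a$ has conditional variance $\operatorname{Var}(Y)$. Comparing the masses of $(-\lambda/2,\lambda/2]$ under the two laws gives
$$2\Delta_n(a)\ge1-4\operatorname{Var}(Y)/\lambda^2-o_P(1).$$
Let $\lambda\to\infty$. $\square$
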